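# On the LP Yolk and the Pareto Set in the Spatial Model of Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial model of voting, the yolk intersects the Pareto set (the convex hull of the ideal points) of every majority coalition. Hu and Bailey showed that the LP (linear programming) yolk can approximate the yolk badly when errors are measured in yolk radii. In this paper, we determine exactly how large a coalition must be before the LP yolk is guaranteed to intersect its Pareto set. Consider $n\ge\max\{5,k+2\}$ distinct ideal points that affinely span $\mathbb R^k$, where $k\ge2$. For $k=2$, the threshold is $\lceil(3n-1)/4\rceil$. For $k=3$ and $n$ odd, it is $n$: the LP yolk always contains a Pareto optimal policy, but it can be separated from all voters but one. In every other case there is no threshold, and the LP yolk can be arbitrarily far from all voters relative to the diameter of the electorate. Moreover, given at least $(m+1)(m+3)$ voters and $m\ge2$ issues, adding two issues and perturbing the ideal points by an arbitrarily small amount can move the LP yolk arbitrarily close to any prescribed policy on the original issues.

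## 1. Introduction

The spatial model of voting represents policies by points of $\mathbb R^k$. Each voter has an *ideal point* and ranks policies by their Euclidean distance from it. For $k\ge2$ there is usually no policy that survives every majority vote, so solution concepts aim to locate the central region in which outcomes should be expected. The *yolk* (Ferejohn, McKelvey and Packel, 1984; McKelvey, 1986) does this with a smallest ball that intersects every median hyperplane. The *LP yolk* uses only the limiting median hyperplanes, which are those containing at least $k$ ideal points. For ideal points in general position it is the solution of a finite linear program.

McKelvey (1986) proposed this linear program as a way to compute the yolk. Stone and Tovey (1992) then found that the two balls can differ. Koehler (1992) observed that their radii are nevertheless close in simulations, and McKelvey and Tovey (2010) proved convergence for large random electorates in the plane. Chan, Har-Peled and Jones (2019) gave fast algorithms for both balls in every fixed dimension, calling the LP yolk the extremal yolk.

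The work closest to ours is Hu and Bailey (2024), who study the worst case. For an odd number of voters in the plane, they prove that the LP yolk has at least half the radius of the yolk and that this is tight. They show that the ratio of the radii can be arbitrarily small for an even number of voters in the plane and for $k\ge3$. They also show that the two centers can be arbitrarily many yolk radii apart.

These negative results use the yolk radius as the unit of error, and the yolk can be very small compared with the electorate. They therefore leave open whether the LP yolk is at least centrally located among the voters. A natural test uses coalitions. The *Pareto set* of a coalition $S$ is the convex hull $\operatorname{conv}S$ of its ideal points. If a ball misses $\operatorname{conv}S$, then one small translation improves every policy in the ball for every member of $S$. No majority can object to the yolk in this way (Lemma 6). We ask how large a coalition can object to the LP yolk.

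### 1.1. Our Contributions

We assume that the ideal points are distinct and affinely span $\mathbb R^k$. Let $q(k,n)$ be the least $q\le n$ such that, for every such electorate of $n$ voters, every LP yolk intersects the Pareto set of every coalition of $q$ voters. Set $q(k,n)=\infty$ if there is no such $q$. For $k\ge2$ and $n\ge\max\{5,k+2\}$, we prove that

$$
q(k,n)=\begin{cases}
\left\lceil \dfrac{3n-1}{4}\right\rceil & \text{if } k=2 \quad\text{(Theorems 5 and 9)},\\[2mm]
n & \text{if } k=3 \text{ and } n \text{ is odd}\quad\text{(Proposition 4 and Theorem 10)},\\[1mm]
\infty & \text{otherwise}\quad\text{(Theorem 2)}.
\end{cases}
$$

Thus the LP yolk keeps a guarantee in two settings where the ratio of the radii can be arbitrarily small: even electorates in the plane and odd electorates in three dimensions. We know of no earlier worst-case guarantee on its location in either setting.

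In the third case, the LP yolk can be arbitrarily many *diameters of the electorate* away from every voter. Six voters in $\mathbb R^3$ suffice, as do seven in $\mathbb R^4$. We also show that, for $m\ge2$, any profile of at least $(m+1)(m+3)$ voters in $\mathbb R^m$ can be perturbed within $\mathbb R^{m+2}$ so as to place the LP yolk near any chosen point of $\mathbb R^m$ (Theorem 3). The examples for all of these results fill open sets of electorates, so they include electorates in general position.

## 2. Notation

We identify voters with their ideal points. An *electorate* is a set $I$ of $n$ distinct points that affinely spans $\mathbb R^k$. When we speak of nearby electorates, we label the voters and regard $I$ as a point of $(\mathbb R^k)^n$. Throughout, $s=\lceil n/2\rceil$, and $\mathbf B(c,r)$ is the closed Euclidean ball with center $c$ and radius $r\ge0$.

**Definition 1.** A hyperplane is *median* if each of its closed sides contains at least $n/2$ voters. Equivalently, each of its open sides contains at most $n/2$ voters.

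In particular, a hyperplane that contains at least $n/2$ voters is median.

**Definition 2.** A median hyperplane in $\mathbb R^k$ is *limiting* if it contains at least $k$ voters. It is *spanned* if it is the affine hull of the voters that it contains.

Spanned median hyperplanes are limiting, and the two notions agree in general position. When taking limits, we also apply these definitions to arbitrary lists of $n$ points, counted with multiplicity.

**Definition 3.** A *yolk* is a ball of least radius among those that intersect every median hyperplane. An *LP yolk* is a ball of least radius among those that intersect every limiting median hyperplane.

Neither ball need be unique, and our results hold for every choice.

## 3. Relationship Between LP Yolks and Pareto Sets: The Worst Case

In this section, we construct electorates in which a large coalition is separated from the LP yolk. We pass from degenerate configurations to open sets of electorates using Lemmas 15 and 16 in the appendix.

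Hu and Bailey (2024, Theorem 1) make the LP yolk small by placing all voters in a hyperplane. We start from the same idea and show that the position of the resulting small ball can be controlled.

**Definition 4.** Let $J\subset\mathbb R^d$ be an electorate, where $d\ge2$. A median hyperplane of $J$ is *overloaded* if it contains at least $d+1$ voters. We say that $J$ *pins* the point $p$ if

1. every overloaded median hyperplane contains $p$, and
2. there are $d$ spanned overloaded median hyperplanes whose intersection is $\{p\}$.

**Lemma 1.** *Suppose that $J\subset\mathbb R^d$ pins $p$, and let $\epsilon>0$. There is a nonempty open set of electorates in $\mathbb R^{d+1}$ in which each voter is within $\epsilon$ of the corresponding point of $J\times\{0\}$ and every LP yolk is contained in $\mathbf B((p,0),\epsilon)$.*

*Proof.* Choose heights $(f_y)_{y\in J}$ that do not agree with an affine function on any affinely dependent subset of $J$. This excludes only finitely many proper subspaces of $\mathbb R^J$. For $t>0$, let $I_t=\{(y,tf_y):y\in J\}$.

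A vertical limiting median hyperplane of $I_t$ has the form $F\times\mathbb R$ with $F$ overloaded, so it contains $(p,0)$. The voters on a nonvertical limiting median hyperplane have affinely independent projections, by the choice of heights. Such a hyperplane is therefore the graph of $t\ell$, where $\ell$ belongs to a finite set of affine functions that does not depend on $t$. Hence every limiting median hyperplane of $I_t$ passes within $O(t)$ of $(p,0)$.

Let $F_1,\dots,F_d$ be as in Definition 4. The set $J\cap F_j$ spans $F_j$ and is affinely dependent, so its lift spans $F_j\times\mathbb R$. Thus each $F_j\times\mathbb R$ is a spanned median hyperplane of $I_t$, and $I_t$ spans $\mathbb R^{d+1}$. Also, $\mathbb R^d\times\{0\}$ is a spanned median hyperplane of $J\times\{0\}$. By Lemma 15, it is a limit of spanned median hyperplanes of $I_t$ as $t\to0$.

These $d+1$ hyperplanes meet only at $(p,0)$. The result follows from Lemma 16 applied to $\mathbf B((p,0),0)$. ∎

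**Theorem 2.** *Let $n\ge k+2$, and suppose that (1) $k\ge4$, or (2) $k=3$ and $n$ is even. For every $L>0$, there is a nonempty open set of electorates $I$ of $n$ voters in $\mathbb R^k$ for which every LP yolk is at distance more than $L\cdot\operatorname{diam}I$ from $\operatorname{conv}I$.*

*Proof.* Let $d=k-1$ and $N=\min\{\lfloor n/2\rfloor,\ n-d-1\}$. We first check that $dN\ge n$. If $d=2$, then $n\ge6$ is even and $N=n/2$. If $d\ge3$, then $d\lfloor n/2\rfloor\ge3(n-1)/2\ge n$, and $n\ge d+3$ gives

$$d(n-d-1)-n\ge(d-1)(d+3)-d(d+1)=d-3\ge0 .$$

We can therefore write $n=n_1+\dots+n_d$ with $1\le n_j\le N$.

Fix a unit vector $e\in\mathbb R^d$ and a small $\epsilon>0$. Choose $d$ linearly independent rays from the origin that pass through the interior of $\mathbf B(e,\epsilon)$. Form $J$ by placing $n_j$ distinct voters on the $j$th ray, all inside this ball.

We claim that $J$ pins the origin. A hyperplane containing $d+1$ voters contains two on the same ray, so it contains the origin. Let $F_j$ be the linear span of all rays except the $j$th. It contains $n-n_j\ge\max\{n/2,d+1\}$ voters, so it is median and overloaded. Each of its rays carries a voter and some ray carries two, so it is spanned. Finally, $\bigcap_jF_j=\{0\}$.

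Lemma 1 now gives electorates inside $\mathbf B((e,0),2\epsilon)$ whose LP yolks lie in $\mathbf B(0,\epsilon)$. The ratio of distance to diameter is at least $(1-3\epsilon)/(4\epsilon)$, which exceeds $L$ for small $\epsilon$. ∎

Every yolk intersects $\operatorname{conv}I$ and has radius at most $\operatorname{diam}I$. So in these examples the LP yolk is also arbitrarily many diameters away from the yolk.

The voters in Theorem 2 lie along rays chosen for the purpose. With two additional dimensions, we can start from arbitrary ideal points.

**Theorem 3.** *Let $m\ge2$ and $n\ge(m+1)(m+3)$. Let $x_1,\dots,x_n,p\in\mathbb R^m$ be arbitrary, and let $\epsilon>0$. There is a nonempty open set of electorates in $\mathbb R^{m+2}$ in which voter $i$ is within $\epsilon$ of $(x_i,0,0)$ for every $i$ and every LP yolk is contained in $\mathbf B((p,0,0),\epsilon)$.*

*Proof.* Translate so that $p=0$. By Lemma 1, it suffices to find electorates $J\subset\mathbb R^{m+1}$, arbitrarily close to the list of points $(x_i,0)$, that pin the origin.

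After a small perturbation, the $x_i$ are pairwise linearly independent. Rotate a unit vector $e$ to its negative along a generic half circle. The number of positive values $e\cdot x_i$ changes by one at a time, from some $N$ to $n-N$. Hence we can choose $e$ so that $\lfloor n/2\rfloor$ of these values are positive and the others are negative. Call the voters positive or negative accordingly.

Pair each positive voter with a negative one. Since $\lfloor n/2\rfloor\ge(m+1)\lceil(m+2)/2\rceil$, we can distribute the pairs among groups $G_0,\dots,G_m$, each containing at least $m+2$ voters. If one voter is unpaired, put that voter in $G_0$.

Choose affinely independent vectors $a_0,\dots,a_m$ with $a_j$ close to $je$. Then $a_j\cdot x$ is strictly increasing in $j$ for each positive voter $x$, and strictly decreasing in $j$ for each negative voter. For small $\delta>0$, let

$$F_j=\{(x,\ \delta\,a_j\cdot x):x\in\mathbb R^m\}.$$

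Form $J$ by lifting the voters of $G_j$ vertically to $F_j$.

The hyperplane $F_j$ strictly separates the two members of every pair outside $G_j$. There is at least one pair inside $G_j$ and at most one unpaired voter, so each open side of $F_j$ contains at most $\lfloor n/2\rfloor$ voters. Thus $F_j$ is median and overloaded. Affine independence of the $a_j$ gives $\bigcap_jF_j=\{0\}$.

Finally, perturb the $x_i$ again, preserving the strict inequalities above and keeping each lifted voter on its own hyperplane. For a generic perturbation:

- any $m+1$ lifted voters from $G_j$ span $F_j$;
- any $m+2$ lifted voters that are not all from one group are affinely independent.

For the second property, it suffices to see that the relevant determinant is not identically zero. Order the voters so that the last two belong to different groups, $G_i$ and $G_j$ respectively. Place the first $m$ affinely independently on their hyperplanes. Place the next on $F_i$, outside both $F_j$ and the affine hull of the first $m$. These $m+1$ points span a hyperplane other than $F_j$, so the last voter can be placed on $F_j$ outside it.

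The $F_j$ are now spanned, and they are the only hyperplanes containing $m+2$ voters. Hence $J$ pins the origin. ∎

For $m=2$, $n$ odd and $p\notin\operatorname{conv}\{x_1,\dots,x_n\}$, one additional dimension would not suffice, by Theorem 10 below.

We now turn to the two settings that Theorem 2 does not cover. Section 5 shows that both of the following constructions are optimal.

**Proposition 4.** *Let $n\ge5$ be odd. There is a nonempty open set of electorates of $n$ voters in $\mathbb R^3$ for which every LP yolk misses the Pareto set of some $n-1$ voters.*

*Proof.* In $\mathbb R^2$, place one voter at the origin and $(n-1)/2$ voters on each positive coordinate half-axis. Every line through three voters contains the origin. Each axis contains $(n+1)/2\ge3$ voters, so it is a spanned overloaded median line. Thus this electorate pins the origin, which lies outside the convex hull of the other $n-1$ voters. Apply Lemma 1 with $\epsilon$ small. ∎

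Our planar example is a weighted variant of the five-voter configuration of Hu and Bailey (2024, Theorem 3).

**Theorem 5.** *Let $n\ge5$. There is a nonempty open set of electorates of $n$ voters in $\mathbb R^2$ for which every LP yolk misses the Pareto set of some $\lceil(3n-1)/4\rceil-1$ voters.*

*Proof.* Let $f=\lfloor s/2\rfloor+1$ and $g=s-f$. Since $s\ge3$,

$$g\ge1,\qquad 2g\le s-1,\qquad f\le s-1\le n/2,\qquad n-f-2g\ge1 .$$

Also $n-f=\lceil(3n-1)/4\rceil-1$. Begin with the following list of points.

| Location | Number of voters |
|---|---|
| $z=(-5/3,\,0)$ | $f$ |
| $v=(5/4,\,0)$ | $n-f-2g$ |
| $a^+=(5,\,5)$ | $g$ |
| $a^-=(5,\,-5)$ | $g$ |

The lines $za^\pm$ have equations $-3x_1\pm4x_2=5$. Each contains $s$ voters. The lines $va^\pm$ have equations $4x_1\mp3x_2=5$. Each has $f$ voters on one open side and $g$ on the other. So all four are spanned median lines. They are tangent to $\mathbf B(0,1)$, and their outward normals positively span the plane. Hence $\mathbf B(0,1)$ is the unique smallest ball that intersects all four.

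For small $t>0$, obtain $I_t$ by moving the $j$th voter at each location $y$ to $(1+jt)y$. A line through two voters from the same location passes through the origin. As $t\to0$, a line through voters from different locations converges to one of the four tangent lines, to the $x_1$-axis, or to the line $x_1=5$. In the last case it eventually has at least $n-2g>n/2$ voters on one open side, so it is not median. Thus every limiting median line of $I_t$ is within $1+o(1)$ of the origin.

By Lemma 15, each of the four tangent lines is a limit of spanned median lines of $I_t$. By Lemma 16, for small $t$, every electorate sufficiently close to $I_t$ has all of its LP yolks inside $\mathbf B(0,9/8)$. The $n-f$ voters near $v$ and $a^\pm$ all satisfy $x_1>9/8$. ∎

## 4. Basic Properties of Yolks and LP Yolks

In this section, we collect three facts that hold in every dimension. The first is standard.

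**Lemma 6.** *A ball that intersects every median hyperplane intersects $\operatorname{conv}S$ for every $S\subseteq I$ with $|S|\ge s$.*

*Proof.* Otherwise, there is a vector $w$ such that $w\cdot y>w\cdot x$ for all $y\in S$ and all $x$ in the ball. Take a voter with the $s$th largest value of $w\cdot y$. The hyperplane through that voter with normal $w$ is median and misses the ball. ∎

The second fact disposes of LP yolks of radius zero.

**Lemma 7.** *A point that lies on every limiting median hyperplane of an electorate lies on every median hyperplane.*

*Proof.* Take the point to be the origin, and suppose that $\{x:\xi_0\cdot x=1\}$ is median. Consider the polyhedron of vectors $\xi$ such that, for all $y\in I$,

$$\xi_0\cdot y\ge1\ \Rightarrow\ \xi\cdot y\ge1,\qquad \xi_0\cdot y\le1\ \Rightarrow\ \xi\cdot y\le1 .$$

It is nonempty, and it contains no line because $I$ spans $\mathbb R^k$. It therefore has a vertex $\xi$. The hyperplane $\{x:\xi\cdot x=1\}$ is median, contains $k$ voters and misses the origin, a contradiction. ∎

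The third is the optimality condition for the LP yolk.

**Lemma 8.** *Suppose that $\mathbf B(0,1)$ is an LP yolk. Let $U$ be the set of unit vectors $u$ for which $\{x:u\cdot x=1\}$ is a limiting median hyperplane. Then $0\in\operatorname{conv}U$.*

*Proof.* If a ball is a smallest ball intersecting a compact family of hyperplanes, then every closed hemisphere of its boundary contains a point at which a member of the family is tangent. This is one direction of Hu and Bailey (2024, Lemma 5), which they credit to earlier work of Bailey. The limiting median hyperplanes form a compact family. So $U$ is compact and lies in no open hemisphere, which gives $0\in\operatorname{conv}U$. ∎

## 5. Upper Bounds on the Size of a Separated Coalition

In this section, we show that the examples in Theorem 5 and Proposition 4 cannot be improved. Neither proof assumes general position.

### 5.1. Two Dimensions

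**Theorem 9.** *For every electorate of $n$ voters in $\mathbb R^2$, every LP yolk intersects the Pareto set of every coalition of at least $\lceil(3n-1)/4\rceil$ voters.*

*Proof.* Note that $\lceil(3n-1)/4\rceil=n-\lfloor s/2\rfloor\ge s$. Suppose that an LP yolk misses $\operatorname{conv}S$, where $|S|\ge s$. We show that $|S|\le n-\lfloor s/2\rfloor-1$.

By Lemmas 6 and 7, the radius is positive, so we may assume that the LP yolk is $\mathbf B(0,1)$. Choose a unit vector $w$ such that $w\cdot y>1$ for all $y\in S$ and the values $w\cdot y$, $y\in I$, are distinct. Let $v$ be the voter with the $s$th largest value. Then $w\cdot v>1$. Partition $I$ into

$$A=\{y:w\cdot y>w\cdot v\},\qquad N=\{y:1<w\cdot y\le w\cdot v\},\qquad Z=\{y:w\cdot y\le1\}.$$

Here $|A|=s-1$ and $S\cap Z=\emptyset$. It suffices to prove that $2|Z|\ge s+1$.

We rotate a median line about $v$, as in Hu and Bailey (2024, Lemma 11). Start with the normal $w$ and move it in either direction along the open arc of unit vectors $u$ with $u\cdot v>1$. All of the resulting lines miss $\mathbf B(0,1)$. None can contain a second voter, since the first line to do so would be a limiting median line. By continuity, every unit vector $u$ with $u\cdot v\ge1$ satisfies

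$$u\cdot y\ge u\cdot v\quad(y\in A),\qquad u\cdot y\le u\cdot v\quad(y\notin A).\tag{1}$$

Let $S(u)=\{y\in I:u\cdot y\ge1\}$. We claim that, for every unit vector $u$,

$$v\in S(u)\ \Rightarrow\ A\subseteq S(u),\qquad v\notin S(u)\ \Rightarrow\ N\cap S(u)=\emptyset.\tag{2}$$

The first implication follows from (1). For the second, suppose that $y\in N\cap S(u)$ and $u\cdot v<1$. The arc of unit vectors whose inner product with $y$ is at least $1$ contains both $w$ and $u$. Some $u'$ strictly between them on this arc satisfies $u'\cdot v=1$. Since $u'$ is interior to the arc, $u'\cdot y>1$, contradicting (1).

By Lemma 8 and Carathéodory's theorem, there are $u_1,u_2,u_3\in U$, not necessarily distinct, whose convex hull contains $0$. Each $S(u_i)$ has at least $s$ members, and no voter belongs to all three.

Let $j\ge1$ be the number of indices $i$ with $v\notin S(u_i)$. By (2), a voter in $N$ belongs to none of these $j$ sets, and a voter in $A$ belongs to at most $j-1$ of them. A voter in $Z$ belongs to at most $\min\{j,2\}$ of them. Summing their sizes,

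$$js\le(j-1)(s-1)+\min\{j,2\}\,|Z|.$$

If $j=1$, then $|Z|\ge s$. If $j\ge2$, then $2|Z|\ge s+j-1$. In both cases, $2|Z|\ge s+1$. ∎

### 5.2. Three Dimensions

**Theorem 10.** *For every electorate $I\subset\mathbb R^3$ with an odd number of voters, every LP yolk intersects $\operatorname{conv}I$.*

The proof is by contradiction. If the LP yolk misses $\operatorname{conv}I$, then the median planes that avoid the interior of a slightly larger ball form a topological disc. None of them is limiting, so the disc is divided into pieces that fit together as a tree. The optimality of the LP yolk divides the boundary of the disc into three arcs. Some piece meets all three arcs, and counting the voters beyond its planes gives the contradiction.

Let $n=2h+1$, and suppose that an LP yolk misses $\operatorname{conv}I$. By Lemmas 6 and 7, its radius is positive. After translating, rotating and scaling, we may assume that it is $\mathbf B(0,1)$ and that every voter $y=(y',y_3)\in\mathbb R^2\times\mathbb R$ has $y_3>1$. **These assumptions remain in force in Lemmas 11–14.**

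We use the standard duality between median planes and the median level of an arrangement (see, e.g., Chan, Har-Peled and Jones, 2019). A nonzero vector $\xi=(a,b)\in\mathbb R^2\times\mathbb R$ represents the plane $\mathbf H_\xi=\{x:\xi\cdot x=1\}$. Define

$$S(\xi)=\{y\in I:\xi\cdot y\ge1\},\qquad g_y(a)=\frac{1-a\cdot y'}{y_3}.$$

Since $\xi\cdot y-1=y_3(b-g_y(a))$, we have $y\in S(a,b)$ exactly when $g_y(a)\le b$. Let $\mu(a)$ be the median of the $n$ numbers $g_y(a)$. Then $\mu$ is continuous, and $\mathbf H_{(a,b)}$ is median exactly when $b=\mu(a)$. In that case, $|S(a,b)|\ge h+1$.

Let $\gamma_-=\min_yg_y(0)$ and $\gamma_+=\max_yg_y(0)$, so that $0<\gamma_-\le\gamma_+<1$. For $\tau\in(\gamma_+,1]$, define

$$D_\tau=\{(a,\mu(a)):\|(a,\mu(a))\|\le\tau\}.$$

The distance from the origin to $\mathbf H_\xi$ is $1/\|\xi\|$. Every limiting median plane intersects $\mathbf B(0,1)$, and $n$ is odd. Hence

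$$\tau<1\text{ and }\xi\in D_\tau\quad\Longrightarrow\quad \mathbf H_\xi\text{ contains exactly one or two voters.}\tag{3}$$

**Lemma 11.** *Let $\tau\in(\gamma_+,1]$. If $(a,\mu(a))\in D_\tau$ and $0\le\sigma<1$, then $\|(\sigma a,\mu(\sigma a))\|<\tau$. Consequently, $D_\tau$ is a closed topological disc with boundary $\partial D_\tau=\{\xi\in D_\tau:\|\xi\|=\tau\}$, and $(a,b)\mapsto a/\|a\|$ is a homeomorphism from $\partial D_\tau$ to the unit circle.*

*Proof.* The function $\psi(a)=\sqrt{\tau^2-\|a\|^2}$ is concave on $\{a:\|a\|\le\tau\}$. At least $h+1$ voters satisfy $g_y(a)\le\mu(a)\le\psi(a)$. For each of them,

$$g_y(\sigma a)=\sigma g_y(a)+(1-\sigma)g_y(0)<\sigma\psi(a)+(1-\sigma)\psi(0)\le\psi(\sigma a).$$

Thus $\mu(\sigma a)<\psi(\sigma a)$. The same argument, applied to the voters with $g_y(a)\ge\mu(a)\ge-\psi(a)$, gives $\mu(\sigma a)>-\psi(\sigma a)$. This proves the first statement.

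Since $0<\mu(0)<\tau$, every ray from the origin of $\mathbb R^2$ therefore contains exactly one $a$ with $\|(a,\mu(a))\|=\tau$. The projection of $D_\tau$ meets that ray in the segment $[0,a]$. So the map in the statement is a continuous bijection between compact sets, and hence a homeomorphism. The projection of $D_\tau$ is thus star-shaped with a continuous positive radial function. It is a closed disc, and $D_\tau$ is the graph of $\mu$ over it. ∎

We now fix $\tau$. By Lemma 8, the origin is a convex combination of finitely many points $(a_j,\mu(a_j))$ of $D_1$. Replace these points by $(\sigma a_j,\mu(\sigma a_j))$, with $\sigma<1$ close to $1$. The same combination is now a point $(0,b)$ with $b<\gamma_-$. By Lemma 11, the new points have norm less than $1$. We can therefore choose $\tau\in(\gamma_+,1)$ so that $D=D_\tau$ satisfies

$$(0,b)\in\operatorname{conv}D\quad\text{for some }b<\gamma_-.\tag{4}$$

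For distinct voters $y$ and $z$, the set $L_{yz}=\{\xi:\xi\cdot y=\xi\cdot z=1\}$ is empty or a line. Increasing $\tau$ slightly, we may assume that none of these lines is tangent to $\mathbf B(0,\tau)$.

Call each nonempty set $L_{yz}\cap D$ a *crease*. Call each connected component of the rest of $D$ a *cell*.

**Lemma 12.** *The creases are pairwise disjoint segments, and each meets $\partial D$ in exactly its two endpoints. The set $S(\xi)$ is constant on each crease and on each cell, and on a cell it has exactly $h+1$ members. If three points divide $\partial D$ into three closed arcs, then some crease or cell meets all three arcs.*

*Proof.* Suppose that $\xi\in L_{yz}\cap D$, and move $\xi$ along the chord $L_{yz}\cap\mathbf B(0,\tau)$. The plane $\mathbf H_\xi$ remains median up to and including the first moment at which it contains a third voter. By (3), there is no such moment. So the crease is the whole chord, and $S(\xi)$ is constant on it. Distinct creases are disjoint, again by (3).

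At a point $\xi$ of a cell, $\mathbf H_\xi$ contains exactly one voter and has $h$ voters on each open side. At nearby points of $D$, these $2h$ voters stay on their sides, so the same voter lies on the plane. Hence $S(\xi)$ is constant on the cell and has $h+1$ members.

Form a graph whose nodes are the cells and creases, joining each crease to the two cells that it borders. A cross-cut divides a disc into two discs, so induction on the number of creases shows that this graph is a tree. The nodes met by an arc of $\partial D$ form a subtree. Any two of the three arcs share an endpoint, so the three subtrees intersect pairwise. Pairwise intersecting subtrees of a tree have a common node. ∎

**Lemma 13.** *There are an affine function $\ell$ on $\mathbb R^2$ and points $\xi_i=(a_i,\ell(a_i))\in\partial D$, $i=1,2,3$, such that*

1. *$\ell(0)<\gamma_-$, and $\ell(a)\le\mu(a)$ whenever $(a,\mu(a))\in D$;*
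2. *the origin is in the interior of the triangle $a_1a_2a_3$;*
3. *$S(\xi_1)\cap S(\xi_2)\cap S(\xi_3)=\emptyset$.*

*Proof.* The lower boundary of $\operatorname{conv}D$ is the graph of a convex function whose domain contains $0$ in its interior. Let $\ell$ be an affine function supporting it at $0$, and let $o=(0,\ell(0))$. Statement 1 follows from (4).

The point $o$ belongs to the face $\operatorname{conv}D\cap\operatorname{graph}\ell$, which has dimension at most two. Write $o$ as a convex combination of as few extreme points of this face as possible. There are at most three, they are affinely independent, and their weights are positive. They are extreme points of $\operatorname{conv}D$, so they belong to $D$.

In fact they belong to $\partial D$. If $\xi\in D$ and $\|\xi\|<\tau$, then by (3) some nonzero vector $\eta$ is orthogonal to every voter on $\mathbf H_\xi$. For small $\delta$, both points $\xi\pm\delta\eta$ lie in $D$, so $\xi$ is not extreme.

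Since $\ell(0)<\gamma_-$, we have $o\cdot y<1$ for every voter $y$. Hence no voter belongs to $S(\xi)$ for all of the chosen extreme points $\xi$. Any two sets of at least $h+1$ voters intersect. So exactly three points were chosen, and statements 2 and 3 follow. ∎

For $i<j$, let $A_{ij}$ be the closed arc of $\partial D$ that lies over the cone generated by $a_i$ and $a_j$. By Lemmas 11 and 13, the points $\xi_1,\xi_2,\xi_3$ divide $\partial D$ into the arcs $A_{12}$, $A_{13}$ and $A_{23}$.

**Lemma 14.** *If $\xi\in A_{ij}$, then $S(\xi_i)\cap S(\xi_j)\subseteq S(\xi)$.*

*Proof.* Write $\xi=(a,\mu(a))$, and let $y\in S(\xi_i)\cap S(\xi_j)$. We must show that $g_y(a)\le\mu(a)$.

The affine function $g_y-\ell$ is positive at $0$ and nonpositive on the segment $[a_i,a_j]$. The ray from $0$ through $a$ meets this segment. So $g_y-\ell$ vanishes at a point $a^*\ne0$ of the ray that lies in the triangle $a_1a_2a_3$. Write $a=\sigma a^*$.

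*Case 1: $\sigma\ge1$.* Then $g_y(a)\le\ell(a)\le\mu(a)$.

*Case 2: $\sigma<1$.* The point $P=(a^*,\ell(a^*))=(a^*,g_y(a^*))$ lies in the triangle $\xi_1\xi_2\xi_3$, so $\|P\|\le\tau$. The point $(0,\ell(0))$ lies in the relative interior of that triangle, so its norm is less than $\tau$. The norm of $(0,g_y(0))$ is at most $\gamma_+<\tau$. Therefore both

$$(a,\ell(a))=\sigma P+(1-\sigma)(0,\ell(0))\qquad\text{and}\qquad(a,g_y(a))=\sigma P+(1-\sigma)(0,g_y(0))$$

have norm less than $\tau$. If $g_y(a)>\mu(a)$, then $\xi$ lies on the segment between these two points, because $\mu(a)\ge\ell(a)$. This contradicts $\|\xi\|=\tau$. ∎

*Proof of Theorem 10.* Let $W$ be the set of voters that belong to two of the sets $S(\xi_1)$, $S(\xi_2)$ and $S(\xi_3)$. No voter belongs to all three, so

$$3(h+1)\le\sum_{i=1}^3|S(\xi_i)|\le(2h+1)+|W|.$$

Thus $|W|\ge h+2$.

By Lemma 12, some crease or cell $C$ meets all three arcs $A_{ij}$, and $S(\xi)$ has a constant value $S_C$ on $C$. By Lemma 14, $W\subseteq S_C$.

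If $C$ is a cell, then $|S_C|=h+1<|W|$, which is impossible.

If $C$ is a crease, then it has only two points on $\partial D$. One of them lies on two arcs, so it is one of the $\xi_i$, say $\xi_1$. Then $S(\xi_1)=S_C$ contains the nonempty set $S(\xi_2)\cap S(\xi_3)$, contradicting statement 3 of Lemma 13.

Both cases are impossible, so the LP yolk intersects $\operatorname{conv}I$. ∎

We remark that Theorems 9 and 10 fail if the LP yolk is shrunk about its center by any fixed factor less than one.

In the plane, take the four voters $(0,\pm1)$ and $(\epsilon,\pm(1+\epsilon^2))$. All six lines through two voters are median. Three of them are $x_2=\pm(1+\epsilon x_1)$ and $x_1=\epsilon$. The disc inscribed in their triangle has center $(\epsilon-r,0)$ and radius $r$, where $r\to1$ as $\epsilon\to0$. For small $\epsilon$, it contains the points where the other three lines cross the $x_1$-axis, so it is the unique LP yolk. Its center is at distance $r-\epsilon$ from the Pareto set.

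In $\mathbb R^3$, put these voters in the plane $x_3=0$ and add a fifth at $(0,0,L)$. The limiting median planes are $x_3=0$ and six planes that become vertical as $L\to\infty$. The LP yolks remain bounded and have radius at most $r$, so each of their limits projects onto the planar LP yolk. The Pareto set stays in the half-space $x_1\ge0$, so the same conclusion follows.

## 6. Conclusions and Future Directions

For $n\ge\max\{5,k+2\}$ distinct ideal points spanning $\mathbb R^k$, $k\ge2$, we have determined the largest coalition that can be separated from the LP yolk. In the plane, it has fewer than three quarters of the voters. For odd electorates in three dimensions, it has all voters but one. In every other case it is the whole electorate, and the LP yolk can be arbitrarily far away relative to the electorate's diameter. In those cases McKelvey's linear program can return a ball in which every policy is unanimously defeated.

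Our examples fill open sets, but those for $k\ge3$ are close to degenerate configurations, and we have not estimated their probability under any distribution of ideal points. It would also be interesting to find the corresponding thresholds for weighted voting and for supermajority rules.

## A. Additional Proofs

The LP yolk does not depend continuously on the ideal points, so the perturbations in Section 3 need justification. The first lemma uses the regression quantiles of Koenker and Bassett (1978).

**Lemma 15.** *Let $\mathbf H$ be a spanned median hyperplane of a list $J$ of $n$ points in $\mathbb R^k$, not necessarily distinct. If $J_t\to J$ as $t\to0$, then for small $t$ the list $J_t$ has a spanned median hyperplane $\mathbf H_t$ with $\mathbf H_t\to\mathbf H$.*

*Proof.* Take $\mathbf H=\{x:x_k=0\}$, and let $T$ index the points of $J$ on $\mathbf H$. Let $n/2-\alpha$ and $n/2-\beta$ be the numbers of points strictly above and strictly below $\mathbf H$, respectively. Then $\alpha$ and $\beta$ are nonnegative multiples of $1/2$, and $\alpha+\beta=|T|$.

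Write the points of $J_t$ as $(z_i,h_i)\in\mathbb R^{k-1}\times\mathbb R$. For an affine function $\ell$ on $\mathbb R^{k-1}$, define

$$\Phi(\ell)=\sum_{i\in T}\Big[\big(\beta+\tfrac14\big)\max\{h_i-\ell(z_i),0\}+\big(\alpha+\tfrac14\big)\max\{\ell(z_i)-h_i,0\}\Big].$$

For small $t$, the points $z_i$, $i\in T$, affinely span $\mathbb R^{k-1}$. So the equations $\ell(z_i)=h_i$ divide the space of affine functions into polyhedra that contain no line. On each of them, $\Phi$ is affine and nonnegative. Hence $\Phi$ has a minimizer $\ell$ at a vertex, and the graph $\mathbf H_t$ of $\ell$ contains $k$ affinely independent points of $J_t$.

Since $\Phi(\ell)\le\Phi(0)\to0$, we have $\ell(z_i)\to0$ for all $i\in T$. The limits of these $z_i$ affinely span $\mathbb R^{k-1}$, so $\ell\to0$ and $\mathbf H_t\to\mathbf H$. In particular, the points not indexed by $T$ eventually stay on their original sides.

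Suppose that $N$ points indexed by $T$ lie strictly above $\mathbf H_t$. Adding a small positive constant to $\ell$ cannot decrease $\Phi$, so

$$\big(\beta+\tfrac14\big)N\le\big(\alpha+\tfrac14\big)(|T|-N).$$

This gives $N<\alpha+\frac14$, and therefore $N\le\alpha$. By symmetry, at most $\beta$ points indexed by $T$ lie strictly below $\mathbf H_t$. Thus $\mathbf H_t$ is median. ∎

**Lemma 16.** *Let $\mathbf B(c,r)$ be the unique smallest ball intersecting the hyperplanes $\mathbf H^1,\dots,\mathbf H^N$. Let $I_t$, $t>0$, be electorates of $n$ voters such that, as $t\to0$,*

1. *every limiting median hyperplane of $I_t$ is within $r+o(1)$ of $c$, and*
2. *each $\mathbf H^j$ is a limit of spanned median hyperplanes of $I_t$.*

*Then, for every $\epsilon>0$ and all sufficiently small $t$, every electorate in some neighborhood of $I_t$ has all of its LP yolks inside $\mathbf B(c,r+\epsilon)$.*

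*Proof.* Fix $t$ and let $I'\to I_t$. The points of $I_t$ are distinct, so every limit of limiting median hyperplanes of $I'$ is a limiting median hyperplane of $I_t$. By Lemma 15, every spanned median hyperplane of $I_t$ is a limit of spanned median hyperplanes of $I'$. By compactness, we can therefore choose a neighborhood $\mathcal U_t$ of each $I_t$ so that conditions 1 and 2 hold for every choice of electorates $I_t'\in\mathcal U_t$.

Make such a choice, and let $\mathbf B(c_t,r_t)$ be an LP yolk of $I_t'$. Condition 1 gives $r_t\le r+o(1)$. The normals of the $\mathbf H^j$ span $\mathbb R^k$, since otherwise $\mathbf B(c,r)$ could be translated and would not be unique. Condition 2 then shows that $c_t$ stays bounded.

Every subsequential limit of the balls $\mathbf B(c_t,r_t)$ intersects all of the $\mathbf H^j$ and has radius at most $r$, so it equals $\mathbf B(c,r)$. This holds for every choice of $I_t'$ and of its LP yolk. The convergence is therefore uniform over these choices, which proves the lemma. ∎
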